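# On the price of independent nominator training in two-stage recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The nominators of a two-stage recommender are usually trained separately. Hron, Krauth, Jordan and Kilbertus showed that two particular least-squares objectives can each incur linear regret, on two different instances with unfavorable item pools. This leaves open whether another objective, model, or pool allocation removes the problem. We show that none does, and determine the exact cost. With $N$ nominators, the minimax per-round loss of independent training relative to joint training is a constant $\eta_N$, which we characterize for every $N$. It equals $9/32$ for $N=2$, and $(1+1/\sqrt{N-1})^{-2}$ for all $N\ge 13$. The lower bound holds for arbitrary nominator models, on instances where linear nominators with two features can achieve zero regret. With more features, it survives choosing the objective and the pools in hindsight. An online algorithm attains the bound. On the same instances, every reweighting of ridge regression has nearly the largest possible regret, in both the supervised and the bandit setup.

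## 1 Introduction

Large recommenders select items in two steps [6]. Several cheap *nominators* each propose a candidate, and an accurate *ranker* serves the best one. A nomination is thus useful only if it improves on the others. Nevertheless, each nominator is commonly fitted on its own.

Hron et al. [13, Proposition 2] proved that this practice can fail. They study linear nominators fitted by ridge regression, either on all items ('training-on-all') or on the nominator's pool ('training-on-own'). For each objective, they construct an instance where it has linear regret and the other does not. Their proof gives per-round regret $1/2$ and $1/4$ in the supervised setup, and at least $\delta/24$ in the bandit setup, where $\delta$ bounds the frequency of greedy play from below. Since the pools in these examples are adversarial, they suggest learning the pools. They leave non-linear models and slates open.

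We replace the comparison of two objectives by an exact minimax result over all independent training schemes. Our contributions are:

1. **A lower bound for every independent scheme** (Proposition 1). Per-round regret $\eta_N-\varepsilon$ is unavoidable on instances where joint training has none, whatever the loss, model class, or pools. A single instance defeats any finite list of schemes at once.
2. **Nearly maximal regret for every reweighting** (Proposition 2). On the same instances, weighted ridge nominators have per-round regret at least $1-\varepsilon$ at every horizon, under supervised or bandit feedback. The weights and pools may be chosen adaptively, with full knowledge of the instance.
3. **A matching algorithm** (Proposition 3). An independent scheme secures a $1-\eta_N\sim 2/\sqrt N$ fraction of the jointly optimal reward on every instance, up to a $\tilde O(\sqrt T)$ term. The result extends to slates (Corollary 2).

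The *order* $1/\sqrt N$ is known from other decentralized problems. The closest result is due to Fujii [9], who studies Bayesian games with submodular welfare and a known prior. He shows that players who see only their own types can secure about $0.28/\sqrt N$ of the centralized optimum, and that this order is tight. Our objective is a particular submodular function. For it, we obtain the exact value at every $N$, without a prior. As a by-product, we determine Fujii's gap exactly for coverage functions (Corollary 3).

## 2 Two-stage systems and independent training

We follow the model of [13]. There is a set $\mathcal A$ of $K\ge2$ items. In round $t\in[T]$, a context $x_t=(x_{ta})_{a\in\mathcal A}$ assigns a feature vector to each item. The reward $r_{ta}\in[0,1]$ has conditional mean $f_t(a)=f^\star(x_t,a)$.

Nominator $n\in[N]$ sees only a fixed subset of $s$ coordinates of each feature vector, written $x_{n,t}=(x_{n,ta})_a$. It proposes an item $a_{n,t}$ from its pool $\mathcal A_n$. The pools are non-empty and cover $\mathcal A$. An *instance* consists of the feature subsets and a law from which the pairs $(x_t,r_t)$ are drawn i.i.d. It is *linear* if $f_t(a)=\langle\theta^\star,x_{ta}\rangle$.

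The two-stage regret splits into a nominator part and a ranker part, $\mathrm R_T^{\mathtt{2s}}=\mathrm R_T^{\mathtt N}+\mathrm R_T^{\mathtt R}$, where

$$
\mathbb E[\mathrm R_T^{\mathtt N}]=\mathbb E\sum_{t=1}^T\max_{a}f_t(a)-V_T,
\qquad
V_T:=\mathbb E\sum_{t=1}^T\max_{n}f_t(a_{n,t}).
$$

The ranker part has non-negative expectation. It is sublinear for any ranker with a sublinear guarantee against adaptive contexts [13, Proposition 1]. We therefore study $\mathrm R_T^{\mathtt N}$. Our lower bounds on it hold for $\mathrm R_T^{\mathtt{2s}}$ under every ranker.

A *greedy linear nominator* proposes $\arg\max_{a\in\mathcal A_n}\langle\theta_n,x_{n,ta}\rangle$, with ties broken by a fixed order. For given pools, $V_T^{\rm joint}$ is the supremum of $V_T$ over fixed parameters $(\theta_1,\dots,\theta_N)$.

**Definition 1.** An *independent scheme* consists of a pool allocation, a random seed $\xi$ independent of the data, and measurable maps $\varphi_{n,t}$ such that

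$$
a_{n,t}=\varphi_{n,t}\big(\xi,\;x_{n,t},\;(x_{n,i},r_i,f_i)_{i<t}\big)\in\mathcal A_n .
$$

Each nominator thus sees its own features, and the past realized and mean rewards of *all* items. The nominators may share randomness and run different algorithms. They do not see each other's features or nominations. The definition includes both supervised objectives of [13], as well as neural and two-tower models, listwise losses, and distillation from a perfect ranker.

## 3 Comparing independent and joint training

### 3.1 The constant $\eta_N$

Throughout, $N\ge2$ and $M:=N-1$. A *ladder* is a finite sequence $p=(p_1,\dots,p_L)$ with $p_1,\dots,p_{L-1}\in(0,1)$ and $p_L=1$. Its *masses* are

$$
\mu_1=1,\qquad \mu_{k+1}=\mu_k\,\frac{1-p_k}{Mp_k}\quad(k\in[L]), \tag{1}
$$

so $\mu_{L+1}=0$. With $p_0:=0$, define

$$
\operatorname{val}(p):=\frac{\sum_{k=1}^L\mu_k(1-p_k)(1-p_{k-1})^M}{\sum_{k=1}^L\mu_k},
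\qquad
\eta_N:=\sup_p\operatorname{val}(p). \tag{2}
$$

To interpret this, suppose that the optimal system relies on one particular nominator for each user. On rung $k$, that nominator assigns probability $p_k$ to being the one relied on, and each of the others assigns $p_{k-1}$. Equation (1) makes these beliefs calibrated. If each nominator independently succeeds with the probability it assigns, then $\operatorname{val}(p)$ is the probability that all of them fail.

Lemma 2 (Appendix A) shows that

$$
\eta_2=\frac9{32},
\qquad
\eta_N=\Big(1+\frac1{\sqrt{N-1}}\Big)^{-2}\quad\text{for } N\ge13, \tag{3}
$$

and that the second expression is a lower bound on $\eta_N$ for every $N$.

### 3.2 Limits of independent training

**Proposition 1.** *For every $N\ge2$ and $\varepsilon\in(0,1)$, there is a $K$ with the following property. For every integer $B\ge1$, there is a finite family of linear instances with $K$ items, noiseless rewards in $\{0,1\}$, and a common nominator dimension $s$, with $s=2$ if $B=1$, such that:*

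*(a) There is a partition of $\mathcal A$ into $N$ equal pools on which, for every instance, suitable greedy linear nominators have $V_T=T$ and $\mathrm R_T^{\mathtt N}=0$.*

*(b) For any $B$ independent schemes, with arbitrary pools, and any $T$, there is an instance on which all $B$ schemes satisfy*

$$
\mathbb E[\mathrm R_T^{\mathtt N}]\ge(\eta_N-\varepsilon)\,T .
$$

*In particular, there is one instance on which $\limsup_T\mathbb E[\mathrm R^{\mathtt{2s}}_T]/T\ge\eta_N-\varepsilon$ for all $B$ schemes.*

The proof hides one useful option for each nominator among identically distributed decoys. This device is standard in communication lower bounds [2, 7]. The ladder is what makes it sharp here.

**Proof.**

**(I) Construction.** Fix a ladder with $\operatorname{val}(p)\ge\eta_N-\varepsilon/4$, and rescale its masses to sum to one. Put $m=\lceil4N/\varepsilon\rceil$. Choose an integer $K_0>(Nm)^2$ so large that

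$$
\beta_1:=\frac{2Nm}{K_0-m}\le\frac{\varepsilon}{4N},
\qquad
\beta_2:=\frac{Nm^2}{\sqrt{K_0}-Nm}\le\frac{\varepsilon}{4N}.
$$

The $K=NK_0$ items are split into $N$ *blocks* of size $K_0$. Put $J=\max\{1,\lceil 8N\varepsilon^{-2}\log B\rceil\}$ and $s=2J$. For $c\in[J]$ and $j\in[m]$, let

$$
v_{c,j}:=j\,e_{2c-1}+j^{-1}e_{2c}\in\mathbb R^s .
$$

The instances are indexed by $h\in[m]^{N\times J}$. A round of instance $h$ is generated as follows.

1. Independently draw a *segment* $c\sim\mathrm{Unif}[J]$, an *owner* $I\sim\mathrm{Unif}[N]$, and a rung $k\sim\mu$. Set $\ell_n=k$ if $n=I$, and $\ell_n=k-1$ otherwise.
2. Set $Z_{n,h_{n,c}}=\mathbf 1\{I=n\}$. Draw the *decoy* bits $Z_{n,j}\sim\mathrm{Bernoulli}(p_{\ell_n})$, $j\ne h_{n,c}$, conditionally independently over all $n$ and $j$.
3. Within each block, assign the $2Nm$ *roles* $(n,j,\pm)$ to distinct items, uniformly at random and independently of everything else. An item with role $(n,j,+)$ has reward $Z_{n,j}$. An item with role $(n,j,-)$ has reward $1-Z_{n,j}$. Items without a role have reward zero.
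4. An item with role $(n,j,+)$ is called *$n$-tagged*, and nominator $n$ sees it as $v_{c,j}$. Nominator $n$ sees each other item as $2v_{c,U}$, with a fresh independent $U\sim\mathrm{Unif}[m]$.

The full feature vector of an item concatenates the $N$ nominator vectors and the reward. The instance is therefore linear, with $\theta^\star$ the last basis vector. Each block always contains exactly $Nm$ items of reward one.

Call an item *stray for $n$* if it has a role but is not $n$-tagged. Given $x_{n,t}$, the stray items of a block are placed uniformly among its $K_0-m$ untagged positions. Hence, for any nomination that depends on round $t$ only through $x_{n,t}$,

$$
\mathbb P(a_{n,t}\text{ is stray for }n)\le\beta_1 . \tag{4}
$$

**(II) Joint training succeeds.** Use the blocks as pools. Let $\theta_n$ have coordinates $(-1/h_{n,c},\,-h_{n,c})$ in positions $(2c-1,2c)$. Then

$$
\langle\theta_n,v_{c,j}\rangle=-\big(j/h_{n,c}+h_{n,c}/j\big)\le-2,
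$$

with equality only for $j=h_{n,c}$. Untagged items score at most $-4$. So nominator $n$ proposes an item with role $(n,h_{n,c},+)$, and the owner's proposal has reward one. This proves (a).

**(III) No single nominator learns anything about $h$.** Put $\mu_0=0$. For $l\in\{0,\dots,L\}$, equation (1) gives

$$
\mathbb P(I=n\mid\ell_n=l)=\frac{\mu_l/N}{\mu_l/N+M\mu_{l+1}/N}=p_l .
$$

Given $(c,\ell_n)$, the decoy bits of $n$ are independent of $I$. All $m$ bits $Z_{n,1},\dots,Z_{n,m}$ are thus conditionally i.i.d. $\mathrm{Bernoulli}(p_{\ell_n})$. In particular, the law of $(c,Z_{n,\cdot})$ does not depend on $h$.

Given $c$, the features $x_{n,t}$ are generated independently of the bits, by a rule that does not involve $h$. Now condition on $x_{n,t}$ and on all the bits. The rewards of the $n$-tagged items are given by $Z_{n,\cdot}$. Independently in each block, the rewarded untagged items form a uniformly random subset of size $Nm-\sum_jZ_{n,j}$. This conditional law depends on the bits only through $Z_{n,\cdot}$. Therefore the law of $(x_{n,t},r_t)$ does not depend on $h$. Also $f_t=r_t$.

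Nominator $n$ can read the segment and its tags from its features. For scheme $y\in[B]$, the numbers

$$
\sigma^y_{n,c}(j):=\frac1T\sum_{t=1}^T\mathbb P\big(a_{n,t}\text{ has role }(n,j,+)\mid c_t=c\big)
$$

consequently do not depend on $h$. They satisfy $\sum_j\sigma^y_{n,c}(j)\le1$.

**(IV) Decoys rarely suffice.** Let $E_t$ be the event that some nominator $n$ proposes an item that is stray for $n$ or has role $(n,h_{n,c_t},+)$. By (4) and a union bound,

$$
\frac1T\sum_t\mathbb P(E_t)\le N\beta_1+H_y(h),
\qquad
H_y(h):=\frac1J\sum_{n,c}\sigma^y_{n,c}(h_{n,c}).
$$

Condition on the seed, the past rounds, and the segment, roles and variables $U$ of round $t$. This determines all nominations and the event $E_t$. The owner, rung and bits still follow steps 1 and 2.

Outside $E_t$, each nominator receives either zero or one of its own decoy bits. These bits are independent given $(I,k)$. So all candidates have reward zero with conditional probability at least $\sum_k\mu_k(1-p_k)(1-p_{k-1})^M=\operatorname{val}(p)$. It follows that

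$$
\mathbb E[\mathrm R_T^{\mathtt N}]/T\ge\operatorname{val}(p)-N\beta_1-H_y(h)\ge\eta_N-\varepsilon/2-H_y(h).
$$

**(V) One instance for all schemes.** Draw $h$ uniformly. Then $H_y(h)$ is a sum of $NJ$ independent variables in $[0,1/J]$, and its mean is at most $N/m$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$
\mathbb E_h\max_{y\in[B]}H_y(h)\le\frac Nm+\sqrt{\frac{N\log B}{2J}}\le\frac\varepsilon2 .
$$

Some $h$ therefore satisfies (b). As the family is finite, some $h$ does so for infinitely many $T$. ∎

It matters that $K$ does not depend on $B$. There are at most $2^{NK}$ pool allocations, so for a list of $B_0$ training rules we may take $B=B_02^{NK}$. The bound then holds even if we try *every* rule with *every* allocation and keep the combination with the best end-to-end performance. Since Definition 1 places no restriction on the model, this also provides the non-linear extension asked for in [13], in the supervised setup.

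In contrast, joint training has bounded nominator regret on this family. It can try the parameters from part (II) for each $h$ in turn, moving on whenever no candidate is rewarded.

### 3.3 Pitfalls of reweighting

In the bandit setup, the ranker chooses which rewards are observed, so information passes between the nominators. We now show that regression-based nominators cannot exploit it, even with much more help.

Consider the weighted ridge estimate

$$
\hat\theta_{n,t}\in\arg\min_\theta\Big\{\lambda\|\theta\|^2+\sum_{i<t}\sum_{a\in\mathcal A}w_{ia}\big(r_{ia}-\langle\theta,x_{n,ia}\rangle\big)^2\Big\}, \tag{5}
$$

taking the minimum-norm solution if $\lambda=0$. The nominator scores a feature vector by

$$
F(x)=\langle\hat\theta_{n,t},x\rangle+\alpha\sqrt{x^\top\Sigma x}.
$$

The numbers $w_{ia},\lambda,\alpha\ge0$, the matrix $\Sigma\succeq0$, and the pool may vary with $n$ and $t$. They may be **arbitrary functions of the instance and of the whole history before round $t$**. Bandit feedback corresponds to $w_{ia}=0$ for items that were not served.

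We call such a nominator *monotone* if two conditions hold. First, its nomination depends on round $t$ only through $x_{n,t}$. Second, given the history and $x_{n,t}$, a pool item $a$ is no more likely to be proposed than a pool item $a'$ whenever $F(x_{n,ta})\le F(x_{n,ta'})$. Greedy and UCB with uniform tie-breaking are monotone, as are softmax sampling and mixtures with uniform exploration.

**Proposition 2.** *On every instance constructed in Proposition 1, every system of monotone weighted ridge nominators satisfies*

$$
\mathbb E[\mathrm R_T^{\mathtt N}]\ge(1-\varepsilon)T\qquad\text{for all }T,
$$

*in both the supervised and the bandit setup.*

**Proof.** Fix $n$ and $t$. Condition on the history and on the current segment $c$, which fixes $F$ and the pool.

Each feature vector is supported on the two coordinates of a single segment, so (5) decouples over segments. Its part in segment $c$ is $\hat\theta_c=A_c^+b_c$. Here $A_c\succeq0$ is the regularized Gram matrix, and $b_c$ is a non-negative combination of $v_{c,1},\dots,v_{c,m}$.

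If $b_c=0$, then $\hat\theta_c=0$. Otherwise, $\langle\hat\theta_c,b_c\rangle\ge0$ implies $\langle\hat\theta_c,v_{c,j}\rangle\ge0$ for some $j$. In both cases, a maximizer $j^\star$ of $F(v_{c,j})$ has $F(v_{c,j^\star})\ge0$. By positive homogeneity,

$$
F(2v_{c,j^\star})=2F(v_{c,j^\star})\ge F(v_{c,j})\qquad\text{for all }j .
$$

We claim that an $n$-tagged item is proposed with probability at most $\beta_2$. If the pool has at most $\sqrt{K_0}$ items, it contains a tagged item with probability at most $m/\sqrt{K_0}\le\beta_2$.

For a larger pool, let $D$ count the pool items seen as $2v_{c,j^\star}$. There are $Nm$ tagged items in total. So, given the roles, $D\sim\mathrm{Bin}(Q,1/m)$ for some $Q\ge\sqrt{K_0}-Nm$. By monotonicity, each tagged item is proposed with conditional probability at most $1/(1+D)$. The claim follows from $\mathbb E[1/(1+D)\mid Q]\le m/(Q+1)$.

A rewarded item is either tagged or stray. By (4), some candidate is rewarded with probability at most $N(\beta_1+\beta_2)\le\varepsilon$. The optimal reward is always one. ∎

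Already with two nominators and two features, training-on-all, training-on-own, and any importance weighting thus fail on the *same* instance and for *every* pool allocation.

The result also applies to linear experts trained by the Gaussian Mixture-of-Experts objective of [13] with a positive ridge penalty, and then deployed on distilled pools. Indeed, at a stationary point each expert solves (5), with weights proportional to its posterior responsibilities. A gate that reads the current context at serving time is not covered.

Proposition 2 uses that our features contain no intercept, which is also true of the examples in [13]. Proposition 1(b) holds for models with or without one.

## 4 Optimal independent training

Proposition 1 suggests that a nominator should hedge. Where it already succeeds with high probability, further success may only duplicate the work of the others. We therefore discount each reward according to the nominator's *own* current probability of attaining it.

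The discount is a function $g:[0,1]\to[0,1]$, depending only on $N$, that is constructed in Lemma 3. It satisfies, for all $z\in[0,1]^N$ and $S\subseteq[N]$,

$$
1-\prod_{n=1}^N(1-z_n)\;\ge\;(1-\eta_N)\mathbf 1\{S\ne\varnothing\}+\sum_{n=1}^Ng(z_n)\big(z_n-\mathbf 1\{n\in S\}\big). \tag{6}
$$

For $N\ge13$, put $\kappa=1/(1+\sqrt M)$. One may then take $g(0)=1$ and

$$
g(z)=\min\Big\{\frac{\kappa^2-(\kappa-z)_+^2}{z},\ \frac1{1+Mz}\Big\}\qquad(z>0).
$$

Let $\Pi_n$ be a finite class of policies mapping $x_{n,t}$ into $\mathcal A_n$. Nominator $n$ runs exponential weights [8] with step size $\gamma_n=\sqrt{8\log|\Pi_n|/T}$:

1. Using private randomness, draw $\pi$ from $q_{n,t}(\pi)\propto\exp\big(\gamma_n\sum_{i<t}u_{n,i}(\pi)\big)$, and propose $\pi(x_{n,t})$.
2. After the round, compute for $\tau\in[0,1]$ and $\pi\in\Pi_n$

$$
z_{n,t}(\tau)=\mathbb P_{\pi'\sim q_{n,t}}\big(f_t(\pi'(x_{n,t}))>\tau\big),
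\qquad
u_{n,t}(\pi)=\int_0^{f_t(\pi(x_{n,t}))}g\big(z_{n,t}(\tau)\big)\,d\tau .
$$

This is an independent scheme. It needs no shared randomness, and each nominator uses only the mean rewards in its own pool.

**Proposition 3.** *For every fixed sequence of contexts and all $\pi_1\in\Pi_1,\dots,\pi_N\in\Pi_N$, this scheme satisfies*

$$
\mathbb E\sum_{t=1}^T\max_nf_t(a_{n,t})\;\ge\;(1-\eta_N)\sum_{t=1}^T\max_nf_t\big(\pi_n(x_{n,t})\big)-\sum_{n=1}^N\sqrt{\tfrac12T\log|\Pi_n|}\, .
$$

**Proof.** Given the contexts, the distributions $q_{n,t}$ are deterministic and the nominations are independent. Thus

$$
\mathbb E\max_nf_t(a_{n,t})=\int_0^1\Big(1-\prod_n\big(1-z_{n,t}(\tau)\big)\Big)d\tau .
$$

Apply (6) with $S=\{n:f_t(\pi_n(x_{n,t}))>\tau\}$, and integrate over $\tau$. Since $\int_0^1g(z_{n,t})z_{n,t}\,d\tau=\mathbb E_{\pi\sim q_{n,t}}u_{n,t}(\pi)$, we obtain

$$
\mathbb E\max_nf_t(a_{n,t})\ge(1-\eta_N)\max_nf_t\big(\pi_n(x_{n,t})\big)-\sum_n\Big(u_{n,t}(\pi_n)-\mathbb E_{\pi\sim q_{n,t}}u_{n,t}(\pi)\Big).
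$$

Sum over $t$. The $n$th bracket sums to the regret of exponential weights against $\pi_n$, with gains in $[0,1]$. This is at most $\sqrt{(T/2)\log|\Pi_n|}$ for every gain sequence [5, Theorem 2.2], including one computed from the iterates $q_{n,t}$. ∎

Combining the two bounds gives our main result.

**Corollary 1 (the price of independence).** *For all $K,s,T$ and every pool allocation, some independent scheme satisfies, on every instance,*

$$
V_T\ge(1-\eta_N)V_T^{\rm joint}-O\big(Ns\sqrt T\log(KT)\big).
$$

*Moreover, for every $N\ge2$,*

$$
\sup_{K,\,s,\,\{\mathcal A_n\}}\ \limsup_{T\to\infty}\ \inf_{\substack{\text{independent schemes}\\ \text{with pools }\{\mathcal A_n\}}}\ \sup_{\text{instances}}\ \frac{V_T^{\rm joint}-V_T}{T}\;=\;\eta_N .
$$

*The value is unchanged if we restrict to linear instances with $s=2$.*

**Proof.** Nominate arbitrarily in the first $T_0=\lceil\sqrt T\rceil$ rounds. On $t$ contexts, the choices of a greedy linear nominator are determined by the signs of at most $t\binom K2$ linear forms in $\theta\in\mathbb R^s$. Any $\nu$ such forms have at most $(2\nu+1)^s$ sign patterns. There are thus at most $\Gamma(t):=(tK^2)^s$ possible sequences of choices. Let $\Pi_n$ contain one greedy linear policy for each sequence realizable on the first $T_0$ contexts. Run the scheme above on the remaining rounds.

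Fix comparators $\pi_n$, and let $\hat\pi_n\in\Pi_n$ agree with $\pi_n$ on the first $T_0$ contexts. We use the following classical bound [3]. Suppose a class of sets has growth function at most $\Gamma$, and $\delta T_0\ge8$. Then the probability that some set of measure above $\delta$ misses an i.i.d. sample of size $T_0$ is at most $2\Gamma(2T_0)2^{-\delta T_0/2}$.

Apply this to the sets on which a greedy linear policy disagrees with $\pi_n$, with $\delta=\max\{8,\,2\log_2(2T\,\Gamma(2T_0))\}/T_0$. On a fresh context, $\hat\pi_n$ and $\pi_n$ then disagree with probability at most $\delta+1/T=O(s\log(KT)/\sqrt T)$. Proposition 3 with comparators $\hat\pi_n$ gives the first claim.

As $V_T^{\rm joint}\le T$, the minimax value is at most $\eta_N$. Proposition 1 with $B=1$ gives the reverse inequality. ∎

For example, with $N=101$ nominators, independent training can guarantee exactly $21/121$ of the jointly optimal reward.

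### Slates

Suppose the ranker serves $\nu$ distinct candidates and rewards add up. In $V_T$, the maximum is then replaced by the sum of the $\nu$ largest mean rewards among the distinct candidates. The price is now set by the number of nominators *per slot*.

**Corollary 2.** *Consider $\nu N$ nominators with disjoint pools. Proposition 3 holds for slates of size $\nu$ with the same $g$ and $\eta_N$, and with the error summed over all $\nu N$ nominators. If $N\ge13$, no independent scheme guarantees a fraction larger than $1-\eta_N$.*

**Proof.** The slate reward is $\int_0^1\min\{\nu,X(\tau)\}\,d\tau$, where $X(\tau)$ counts the candidates with mean reward above $\tau$. Fix $t$ and $\tau$, and define $S$ as in the proof of Proposition 3. For the analysis only, split the nominators into $\nu$ groups of size $N$ so that $\min\{\nu,|S|\}$ groups meet $S$.

Now $\min\{\nu,X(\tau)\}$ is at least the number of groups with a candidate above $\tau$. Summing (6) over the groups gives

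$$
\mathbb E\min\{\nu,X(\tau)\}\ge(1-\eta_N)\min\{\nu,|S|\}+\sum_ng\big(z_{n,t}(\tau)\big)\big(z_{n,t}(\tau)-\mathbf 1\{n\in S\}\big).
$$

The rest of the proof of Proposition 3 is unchanged.

For the converse, repeat the construction of Proposition 1 with $\nu N$ nominators and $B=1$, making two changes. Use the ladder $(\kappa,1)$ with its masses for $M=N-1$, and draw a uniformly random set of $\nu$ owners. Each nominator is an owner with probability $1/N$, so part (III) still applies. Part (II) gives reward $\nu$ per round.

On rung one, an owner's decoy bits have mean $\kappa$, and all bits of the non-owners are zero. Outside $E_t$, the expected slate reward is hence at most $\nu(\mu_1\kappa+\mu_2)=\nu(1-\eta_N)$, by Lemma 2. Parts (IV) and (V) give an instance with $T^{-1}\sum_t\mathbb P(E_t)\le\varepsilon$. On it, $V_T\le(1-\eta_N+\varepsilon)\nu T$. ∎

### Known priors

Consider $N$ players with finitely many, possibly correlated, types drawn from a known prior. A player's type determines which subsets of a weighted finite universe it may choose. Welfare is the weight of the union of the chosen sets. Fujii's *strategy representability gap* [9] is the best expected welfare when each choice depends only on the player's own type, divided by the expected optimum given all types.

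**Corollary 3.** *The infimum of this gap over all such $N$-player coverage problems is $1-\eta_N$.*

**Proof.** Let $(S_1^\star,\dots,S_N^\star)$ be optimal for the realized types. Let each player independently sample from the conditional law of $S_n^\star$ given its type. For an element $e$, apply (6) with $z_n=\mathbb P(e\in S_n^\star\mid\text{type of }n)$ and $S=\{n:e\in S_n^\star\}$. The last sum in (6) has mean zero. Summing over $e$ with its weights shows that this strategy secures a $1-\eta_N$ fraction. Hence so does some deterministic strategy.

Conversely, fix a ladder $p$ and an integer $m\ge2$. Take $J=1$, and draw $h$ uniformly. Give each of $Q$ equally weighted elements a conditionally independent copy of the bits from steps 1 and 2 of Proposition 1. The type of player $n$ is its list of $m$ available sets $\{e:Z_{n,j}(e)=1\}$, $j\in[m]$.

By part (III), this type is independent of $h_n$. So any strategy picks index $h_n$ with probability $1/m$. The profile $h$ covers the whole universe. By the law of large numbers, each of the finitely many all-decoy profiles covers a fraction tending to $1-\operatorname{val}(p)$ as $Q\to\infty$. The gap is thus at most $1-\operatorname{val}(p)+N/m+o(1)$. Let $Q\to\infty$, then $m\to\infty$, and optimize over $p$. ∎

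## 5 Other related work

**Two-stage recommenders.** Ma et al. [15] reweight the nominator objective to account for the ranker. Hron et al. [12] show that exploration can cause linear regret when the stages are not synchronized. Neither bounds the performance of all independent schemes. Radlinski et al. [17] learn diverse rankings by rewarding each learner for what the preceding ones missed, which is feedback that Definition 1 excludes.

**Decentralized submodular maximization.** Square-root losses also occur for small composable core-sets [16] and for one-round distributed coverage [2]. Gharesifard and Smith [11] study greedy agents that observe only some of the other agents' choices. Designing local utilities to optimize a global guarantee appears in Gairing's work on covering games [10]. Our passage from a pointwise inequality to a guarantee for no-regret learners follows the smoothness framework [18]. Our utilities differ in that they do not depend on the other players' actions.

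**Coherent beliefs.** The constant $\eta_N$ solves an extremal problem for conditional probabilities under different information, of the kind studied in [1, 4, 14]. The mean-zero term in (6) is analogous to the trading schemes of Arieli et al. [1], and dual certificates for two-agent problems are developed in [14]. The value $\eta_2=\frac14+\frac1{32}$ corresponds to the minimal covariance $-1/32$ found in [1], so we do not claim the two-agent extremal value as new.

## 6 Discussion

We determined how much independent nominator training can lose. Our **first conclusion** is that the failure found in [13] does not depend on the two objectives or the adversarial pools used there. Every independent scheme can lose an $\eta_N$ fraction of the achievable reward, and weighted ridge regression can lose almost all of it. Our **second conclusion** is that $\eta_N$ is exact. It is attained by randomized nominators that discount rewards they already obtain reliably.

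The results have several limitations.

- They concern the worst case, and the item count in our instances grows with $N$ and $1/\varepsilon$.
- The algorithm uses mean rewards, which are the observed rewards when there is no noise. One can instead supply estimates $\hat f_t\in[0,1]^K$ that do not depend on the nominators' draws, such as those of a supervised ranker. Applying Proposition 3 to $\hat f_t$ then costs at most an extra $2\sum_t\|\hat f_t-f_t\|_\infty$.
- The scheme of Corollary 1 maintains a number of policies exponential in $s$.
- For $3\le N\le12$, we know $\eta_N$ only through the variational formula (2).

Finally, Proposition 1(b) does not extend to arbitrary on-policy bandit algorithms. With a perfect ranker, the served reward reveals whether any candidate was rewarded, and this suffices for the joint search described in Section 3.2. How much of this feedback is needed to close the gap remains open.

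## A Auxiliary lemmas

Call $G:[0,1]\to[0,\eta]$ an *$\eta$-certificate* if

$$
G(u)+(1-z)(1-u)^M\le\eta+\frac{1-z}{Mz}\,G(z)\qquad\text{for all }u\in[0,1],\ z\in(0,1]. \tag{7}
$$

**Lemma 1.** *An $\eta$-certificate exists if and only if $\eta\ge\eta_N$.*

**Proof.** Let $G$ be a certificate and $p$ a ladder. Apply (7) with $(u,z)=(p_{k-1},p_k)$, and multiply by $\mu_k$. By (1),

$$
\mu_kG(p_{k-1})+\mu_k(1-p_k)(1-p_{k-1})^M\le\eta\mu_k+\mu_{k+1}G(p_k).
$$

The terms involving $G$ telescope when we sum over $k$. As $G(0)\ge0$ and $\mu_{L+1}=0$, we get $\operatorname{val}(p)\le\eta$.

Conversely, let $\eta\ge\eta_N$. Define

$$
G(u):=\inf_{\text{ladders }p}\ \sum_{k=1}^L\mu_k\Big[\eta-(1-p_k)(1-p_{k-1})^M\Big],\qquad\text{now with }p_0:=u .
$$

Each sum is non-decreasing in $u$, and is non-negative at $u=0$ by (2). Hence $G\ge0$. The ladder $(1)$ shows $G\le\eta$, which is (7) for $z=1$.

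For $z\in(0,1)$, prepending $z$ to a ladder gives a new ladder, in which the old masses are multiplied by $(1-z)/(Mz)$. Taking the infimum over the old ladder yields

$$
G(u)\le\eta-(1-z)(1-u)^M+\frac{1-z}{Mz}G(z),
$$

which is (7). ∎

**Lemma 2.** *Let $\kappa=1/(1+\sqrt M)$. For every $N\ge2$,*

$$
\eta_N\ge\operatorname{val}(\kappa,1)=(1-\kappa)^2=(1+1/\sqrt M)^{-2},
$$

*with equality if $N\ge13$. Moreover, $\eta_2=9/32$.*

**Proof.** Note that $1-\kappa=\sqrt M\kappa$. The ladder $(\kappa,1)$ has masses $(1,1/\sqrt M)$. Its value is $(1-\kappa)/(1+1/\sqrt M)=(1-\kappa)^2$.

**(I) The case $N\ge13$.** We first show that

$$
(1-\kappa)^{M/2}\le\kappa . \tag{8}
$$

With $x=\sqrt M\ge\sqrt{12}$, this says $\frac{x^2}2\log(1+1/x)\ge\log(1+x)$. As $\log(1+1/x)\ge2/(2x+1)$, it suffices to prove $x^2/(2x+1)\ge\log(1+x)$. At $x=\sqrt{12}$, the left side exceeds $12/8=3/2$. The right side is below $3/2$, because $1+\sqrt{12}<4.47<e^{3/2}$. For larger $x$, the left side has derivative at least $4/9$ and the right side at most $1/4$. This proves (8).

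We claim that

$$
G(u)=M\big(\kappa^2-(\kappa-u)_+^2\big)
$$

is a certificate for $\eta=M\kappa^2=(1-\kappa)^2$. It takes values in $[0,\eta]$. The function $\psi(z):=G(z)/(Mz)$ equals $2\kappa-z$ on $(0,\kappa]$ and $\kappa^2/z$ on $[\kappa,1]$. For every $c\in[0,1]$,

$$
(1-z)\big(c-\psi(z)\big)\le(\sqrt c-\kappa)_+^2 . \tag{9}
$$

To see this, first let $z\ge\kappa$. The left side equals $c+\kappa^2-cz-\kappa^2/z$, which is at most $(\sqrt c-\kappa)^2$ by AM–GM. It is also non-positive when $c\le\kappa^2$. For $z\le\kappa$, the left side has derivative $1-c+2(\kappa-z)\ge0$ in $z$, so it is at most its value at $\kappa$.

Next,

$$
\big((1-u)^{M/2}-\kappa\big)_+\le\sqrt M\,(\kappa-u)_+ . \tag{10}
$$

By (8), both sides vanish for $u\ge\kappa$. On $[0,\kappa]$, the left side is convex, the right side is linear, and they agree at both endpoints.

Combining (10) with (9) at $c=(1-u)^M$ gives

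$$
(1-z)\big((1-u)^M-\psi(z)\big)\le M(\kappa-u)_+^2=\eta-G(u).
$$

This is (7), so Lemma 1 gives $\eta_N\le(1-\kappa)^2$.

**(II) The case $N=2$.** The ladder $(\frac14,\frac12,\frac34,1)$ has masses $(1,3,3,1)$ and value $\frac18(\frac34+\frac98+\frac38)=\frac9{32}$. The function $G(u)=u(\frac34-\frac u2)$ takes values in $[0,\frac9{32}]$. It is a $\frac9{32}$-certificate because

$$
G(u)+(1-z)(1-u)-\frac{1-z}{z}G(z)=\frac9{32}-\frac12\Big(z-u-\frac14\Big)^2 .
$$

Lemma 1 completes the proof. ∎

**Lemma 3.** *Let $G$ be an $\eta_N$-certificate. Define $g(0)=1$ and*

$$
g(z)=\min\Big\{\frac{G(z)}{Mz},\ \frac1{1+Mz}\Big\}\qquad(z\in(0,1]).
$$

*Then $g$ takes values in $[0,1]$ and satisfies (6).*

**Proof.** The range is clear. Write $\eta=\eta_N$.

First let $S=\varnothing$. Since $(1-z)^M\le e^{-Mz}\le1/(1+Mz)$,

$$
(1-z)^N\le\frac{1-z}{1+Mz}=1-\frac{Nz}{1+Mz}\le1-Nz\,g(z).
$$

By AM–GM,

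$$
\prod_n(1-z_n)\le\frac1N\sum_n(1-z_n)^N\le1-\sum_nz_n\,g(z_n), \tag{11}
$$

which is (6).

Now let $S\ne\varnothing$. As $g\ge0$, it suffices to treat a singleton, and by symmetry we take $S=\{1\}$. If $g(z_1)\ge1-\eta$, then (6) follows from (11).

Suppose instead that $g(z_1)<1-\eta$, so that $z_1>0$. If $g(z_1)$ were equal to $1/(1+Mz_1)$, we would have

$$
1-g(z_1)=Mz_1\,g(z_1)\le G(z_1)\le\eta,
$$

a contradiction. Hence $g(z_1)=G(z_1)/(Mz_1)$.

For every $n$ we have $z_ng(z_n)\le G(z_n)/M$. Using this, then AM–GM, and then (7) with $(u,z)=(z_n,z_1)$, we obtain

$$
\sum_{n\ge2}z_n\,g(z_n)+\prod_{n=1}^N(1-z_n)
\le\frac1M\sum_{n\ge2}\Big[G(z_n)+(1-z_1)(1-z_n)^M\Big]
\le\eta+(1-z_1)\,g(z_1).
$$

Rearranging gives (6) for $S=\{1\}$. ∎
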